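# APPROXIMATION SCHEMES FOR BICLUSTERING PROBLEMS UNDER WEAKER DENSITY ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus submatrix problem and the bottleneck submatrix problem ask for $l$ rows and $k$ columns of an $m\times n$ matrix, and a vector whose total, respectively maximum, Hamming distance to the chosen rows is minimum. Let $D>0$ be the optimal average, respectively maximum, distance. Wang, Lin, and Liu gave polynomial time approximation schemes (PTASs) when $k=\Omega(n)$, $D=\Omega(k)$, and the alphabet is fixed. We replace these three assumptions by the single weaker condition that $\kappa=k\ln(n/k)/D$ is bounded, and obtain deterministic PTASs for both problems over arbitrary alphabets. For the bottleneck problem, no computable unbounded bound on $\kappa$ suffices unless FPT = W[1]. For the consensus problem we also give a randomized $(1+\delta)$-approximation in time $(m/l)^{O((1+\kappa)/\delta^2)}(mn/\delta)^{O(1)}$. This is a randomized PTAS for every $k$ when $l=\Omega(m)$ and $D=\Omega(k)$. It is an efficient scheme when $l=\Omega(m)$ and $(m-l)(n-k)=O(lD)$.

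**Key words.** approximation schemes, biclustering, outliers, random sampling, relative entropy

**AMS subject classifications.** 68W25, 68Q17, 90C27

## 1. Introduction

A group of genes often behaves coherently under only some experimental conditions. Finding such a group in expression data means selecting rows and columns of a matrix at the same time, a task known as biclustering. We study two formulations due to Wang, Lin, and Liu [1], both of which allow errors inside the selected submatrix.

Let $A=(a_{i,j})$ be an $m\times n$ matrix over an alphabet $\Sigma$, where $m,|\Sigma|\ge2$, and write $[n]=\{1,\dots,n\}$. Given $1\le l\le m$ and $1\le k\le n$, a *solution* consists of a set $P$ of $l$ rows, a set $Q$ of $k$ columns, and a letter $z_j$ for each $j\in Q$. Put
$$\operatorname{dist}_i(Q,z)=|\{j\in Q: a_{i,j}\ne z_j\}|.$$

1. *The consensus submatrix problem*: minimize the score $\sum_{i\in P}\operatorname{dist}_i(Q,z)$. The optimum is denoted by $H_{opt}$.
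2. *The bottleneck submatrix problem*: minimize the score $\max_{i\in P}\operatorname{dist}_i(Q,z)$. The optimum is denoted by $d_{opt}$.

It is NP-hard to decide whether either optimum is zero [1], so approximation algorithms need some assumption. Let $D=H_{opt}/l$ in the first problem and $D=d_{opt}$ in the second. The main theorems of [1] give PTASs when $k=\Omega(n)$, $D=\Omega(k)$, and $|\Sigma|=O(1)$. For instances with $D>0$ we use instead the parameter
$$\kappa=\frac{k\ln(n/k)}{D}\le\frac{n-k}{D}.$$
The assumptions of [1] imply $\kappa=O(1)$. For $0<\delta\le1$ and any alphabet, we compute $(1+\delta)$-approximations within the following times, up to factors polynomial in $mn/\delta$.

| Problem | Algorithm | Time |
|---|---|---|
| consensus | randomized | $(m/l)^{O((1+\kappa)/\delta^2)}$ |
| consensus | deterministic | $m^{O((1+\kappa)/\delta^2)}$ |
| bottleneck | deterministic | $m^{O((\ln\min\{\lvert\Sigma\rvert,\,2/\delta\}+\kappa)/\delta^2)}$ |

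Both problems therefore have a PTAS when $\kappa=O(1)$. For the bottleneck problem this condition is sharp: unless FPT = W[1], there is no PTAS once $n/k$ or $k/D$ may grow at any computable unbounded rate, even if the other ratio stays bounded (Theorem 1).

### 1.1. Examples

The following regimes are not covered by [1].

*Example 1.* Suppose that $n-k=O(D)$. Then $\kappa=O(1)$, and both problems have a deterministic PTAS, however small the error rate $D/k$ is. For instance, we may discard $\sqrt n$ columns when $D=\sqrt n$.

*Example 2.* In the consensus problem, suppose that $l=\Omega(m)$ and $D=\Omega(k)$. We obtain a randomized PTAS with no condition on $k$.

*Example 3.* In the consensus problem, suppose that $l=\Omega(m)$ and $(m-l)(n-k)=O(H_{opt})$. The randomized time is then $2^{O(1/\delta^2)}(mn)^{O(1)}$, so the scheme is efficient. One such case is $m=n$, with $n^{3/4}$ rows and $n^{3/4}$ columns discarded and $H_{opt}=n^{3/2}$. The same time bound holds under the assumptions of [1] whenever $l=\Omega(m)$, where the bound of [1] is $nm^{O(1/\delta^2)}$.

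### 1.2. Relations to previous work

The algorithms of [1] sample $\Theta(\log m)$ columns and enumerate the center on them. With $c=n/k$ and $c'=k/D$, this enumeration has size $m^{\Theta(c'^2\ln(c|\Sigma|)/\delta^2)}$. Since $\kappa=c'\ln c$, our exponents are linear in $c'$ rather than quadratic. We know of no later approximation scheme for these problems that selects both rows and columns.

When no column is discarded, we have $\kappa=0$ and PTASs are known. Li, Ma, and Wang [2] and Ma and Sun [3] treat the closest string problem, and Ma [4] allows row outliers; see also [5]. Boucher, Lo, and Lokshtanov [6] treat the consensus objective with row outliers, and their scheme is efficient when $l=\Omega(m)$. Our condition covers these settings together with that of [1]. Column selection under Hamming cost has been studied through exact parameterized algorithms [7]. Barman [8] gave a quasi-polynomial additive scheme for the related densest bipartite subgraph problem.

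Our consensus algorithm samples rows, as in [6] and in work on projective and conjunctive clustering [9, 10]. What is new is its analysis, which charges only $\ln(n/k)$ for selecting the columns and nothing for the size of the alphabet. It uses an exponential moment argument of the PAC-Bayesian type [11].

The bottleneck algorithm adapts the halving argument of Ma and Sun [3], the addition of violated constraints as in core-set algorithms [12], capped multiplicative weights [13], and pipage rounding [14] with a pessimistic estimator [15]. The main difficulty arises when $d_{opt}$ is small and $k$ is close to $n$. Rounding is then too inaccurate, and there are too many column sets to enumerate. We branch until the variance of the rounding is small enough.

Our bottleneck reduction encodes vertices by words of logarithmic length, as Cygan et al. [16] do for the closest string problem. We do not use the Exponential Time Hypothesis, which was recently refuted; see [17].

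Section 2 contains the hardness results. Sections 3 and 4 give the algorithms for the consensus and bottleneck problems.

## 2. Hardness results

We first reduce from the clique problem. Let $G=(V,E)$ have $N\ge2$ vertices, let $g\ge400$ and $b\ge1$, and let $\varphi:[g]\times[b]\to[h]$ be a labeling. We call a pair $(s,i)\in[g]\times[b]$ a *slot* of *block* $s$.

**LEMMA 1.** *In time $(2^bgN)^{O(1)}$ one can construct a binary bottleneck instance with $l=m-1$ and $n=2^bk$ such that, for $d=0.9k/g$:*

(i) *$d_{opt}\ge d/2$;*

(ii) *if $G$ has a clique of size $h$, then $d_{opt}\le d$;*

(iii) *if $d_{opt}\le1.005d$, then there is a set $B$ of at least $g/2$ blocks such that $G$ has a clique of size $|\varphi(B\times[b])|$.*

*Proof.* Choose words $\gamma(u)\in\{0,1\}^q$, $u\in V$, at pairwise Hamming distance at least $0.4q$, where $q=O(\log N)$ is a multiple of 20. The greedy Gilbert–Varshamov construction finds them in polynomial time.

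Each block $s$ has $2q$ *positions* $(s,p)$. Each position has $2^b$ columns $(s,p,v)$, $v\in\{0,1\}^b$. Put $k=2qg$, so that $d=1.8q$. For slots $\alpha,\beta$, call a vertex pair $(u,u')$ *valid* if either $\varphi(\alpha)=\varphi(\beta)$ and $u=u'$, or $\varphi(\alpha)\ne\varphi(\beta)$ and $uu'\in E$. The rows are the characteristic vectors of the following sets of columns.

- Type 0: the empty set.
- Type 1: for each block and each choice of $d$ of its positions, the set of all columns at those positions.
- Type 2: for slots $\alpha=(s,i)$, $\beta=(s',i')$ and words $y,y'\in\{0,1\}^q$, the set
$$W(\alpha,\beta,y,y')=\{(s,p,v):p\in[q],\ v_i=y_p\}\cup\{(s',q+p,v):p\in[q],\ v_{i'}=y'_p\},$$
provided that the concatenation $yy'$ has distance at least $0.2q$ from $\gamma(u)\gamma(u')$ for every valid pair $(u,u')$.

Write each row twice and put $l=m-1$. Every solution then contains a copy of every row. If $Z\subseteq Q$ is the set of ones of $z$, the distance of row $W$ is
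$$|W\cap Q|+|Z|-2|W\cap Z|.\tag{1}$$

(i) The empty row has distance $|Z|$. The average of $|W\cap Q|$ over the rows of type 1 is $d$, so one of them has distance at least $d-|Z|$.

(ii) Let $u_1,\dots,u_h$ be a clique and take $z=0$. At positions $(s,p)$ and $(s,q+p)$, select the column with $v_i=\gamma(u_{\varphi(s,i)})_p$ for all $i$. Rows of type 1 have distance $d$, and rows of type 2 have distance at most $2q-0.2q=d$.

(iii) Take a solution with score at most $1.005d$; in particular $|Z|\le1.005d$. Call a block *heavy* if it contains more than $|Z|/4$ columns of $Z$, and *light* otherwise. At most three blocks are heavy. By (1), every row satisfies $|W\cap Q|\le2.01d$. Averaging over rows of type 1 shows that every block contains at most $4.02q$ columns of $Q$. Also by (1),
$$|W\cap Q|\le1.005d\quad\text{for every row $W$ contained in at most two light blocks.}\tag{2}$$

Consider a light block in which $Q$ occupies $o$ positions. By (2), its $d$ fullest positions hold at most $1.005d$ columns of $Q$, so each other position holds at most one. The block thus holds at most $\max\{o,d\}+0.009q$ columns of $Q$.

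Let $B$ be the set of light blocks with $o\ge1.95q$, and let $f$ be the number of other light blocks. Counting $Q$ gives
$$2qg\le2.009qg-0.05qf+3\cdot2.011q.$$
Hence $f\le0.18g+121$ and $|B|\ge0.82g-124\ge g/2$.

In each block of $B$, pick one column of $Q$ at every occupied position. For a slot $\alpha=(s,i)$ with $s\in B$, let $y_\alpha$ and $y'_\alpha$ list the bits $v_i$ of the picked columns in the first and second halves of the block, with 0 at unoccupied positions.

For any two such slots, $W(\alpha,\beta,y_\alpha,y'_\beta)$ contains at least $1.9q>1.005d$ columns of $Q$. By (2) it is not a row, so $y_\alpha y'_\beta$ has distance less than $0.2q$ from the encoding of a valid pair. A word has distance less than $0.2q$ from at most one codeword. Thus $y_\alpha$ and $y'_\beta$ decode uniquely to vertices $u_\alpha$ and $u'_\beta$, and $(u_\alpha,u'_\beta)$ is valid. Taking $\beta=\alpha$ gives $u_\alpha=u'_\alpha$. Therefore $u_\alpha u_\beta\in E$ whenever $\varphi(\alpha)\neq\varphi(\beta)$. ∎

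We use the following theorem of Lin [18]. Unless FPT = W[1], no algorithm with running time $f(h)N^{O(1)}$, $f$ computable, distinguishes graphs with a clique of size $h$ from graphs whose cliques all have size less than $h/2$.

**THEOREM 1.** *Let $\psi$ be computable, nondecreasing, and unbounded. Unless FPT = W[1], the binary bottleneck submatrix problem has no deterministic polynomial time $1.005$-approximation on either of the following classes:*

(a) *instances with $d_{opt}\ge k/1000$ and $n/k\le\psi(m)$;*

(b) *instances with $n=2k$ and $d_{opt}\ge k/\psi(m)$.*

*Moreover, a $1.005$-approximation in time $f(n/k)(mn)^{o(\log(n/k))}$ for binary instances with $d_{opt}\ge k/1000$ would decide the existence of an $h$-clique in time $f'(h)N^{o(h)}$ for some function $f'$.*

*Proof.* For (a), apply Lemma 1 with $g=400$, $b=h$, and $\varphi(s,i)=i$. Then $n/k=2^h$ and $d_{opt}\ge k/1000$. A $1.005$-approximation returns a score of at most $1.005d$ exactly when $G$ has an $h$-clique. Since $mn\le2^{O(h)}N^{O(1)}$, this also proves the last assertion.

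For (b), assume $h\ge400$ and take $g=h$, $b=1$, and $\varphi(s,1)=s$. Then $n=2k$ and $d_{opt}\ge k/(3h)$. A $1.005$-approximation solves the gap problem in Lin's theorem.

Finally, add copies of rows, keeping $l=m-1$, until $\psi(m)\ge2^h$ in case (a) or $\psi(m)\ge3h$ in case (b). The optimum is unchanged, and the number of added rows is bounded by a computable function of $h$. ∎

For the consensus problem we record an average-case bound. It is a variant of the known reduction from planted clique to dense subgraph problems [19].

**THEOREM 2.** *Let $\rho<2$ be a constant. Suppose that a randomized algorithm $\rho$-approximates binary consensus instances with $H_{opt}\ge kl/5$ in time $(m/l)^{o(\ln(n/k))}(mn)^{O(1)}$. Then a randomly planted clique of size $\lceil N^{1/3}\rceil$ in $G(N,1/2)$ can be detected in time $N^{o(\log N)}$.*

*Proof.* Split the vertices into two halves, take the adjacency matrix between them, and flip each entry independently with probability $1/4$. Put $l=k=\lfloor N^{1/3}/3\rfloor$. There are $e^{O(k\log N)}$ solutions. We apply Hoeffding's inequality and a union bound over them; the following statements hold with probability $1-o(1)$.

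Without a planted clique, the entries are independent and uniform, so every score is at least $(1/2-o(1))k^2$. With a planted clique, condition on the graph. The entries are independent, and each differs from any given letter with probability at least $1/4$. Each half contains $k$ clique vertices, so $H_{opt}=(1/4\pm o(1))k^2$. A $\rho$-approximation separates the two cases. ∎

## 3. The consensus submatrix problem

Fix an optimal solution $(P_{opt},Q_{opt},z_{opt})$. For now we are given a number $H>0$ with $H\ge H_{opt}$; Theorem 4 removes this requirement.

The algorithm draws $r$ rows and finds the best columns and letters for this sample. With probability $(l/m)^r$, the whole sample lies in $P_{opt}$. Even then, many columns may be estimated badly. However, we select $k$ columns, and only their average error matters. An exponential moment bound controls this average at a cost of $\ln(n/k)$.

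> **Algorithm 1 for the consensus submatrix problem**
>
> **Input:** $A,l,k$, a number $H>0$, and $0<\delta\le1$.
>
> **Step 1:** Put $\epsilon=\delta/100$ and $r=\lceil\epsilon^{-2}(1+lk\ln(n/k)/H)\rceil$.
>
> **Step 2:** Repeat $\lceil3(m/l)^r/\delta\rceil$ times:
>
> (a) Draw $r$ rows uniformly and independently, with replacement.
>
> (b) For each column $j$, let $z_j$ be a most frequent letter of the sample.
>
> (c) Let $Q$ consist of the $k$ columns in which the sample has the fewest mismatches with $z$.
>
> (d) Let $P$ consist of the $l$ rows of $A$ with the smallest $\operatorname{dist}_i(Q,z)$.
>
> **Step 3:** Return the best solution found.

Ties are broken by a fixed rule. We use the bounded differences inequality in its exponential moment form [20].

**LEMMA 2.** *Let $\Delta$ be a function of $r$ independent random variables that changes by at most $1/r$ when one variable is changed. Then $\mathbf E\,e^{\lambda(\Delta-\mathbf E\Delta)}\le e^{\lambda^2/(8r)}$ for all $\lambda\ge0$.*

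In the next two lemmas, the $r$ rows are drawn uniformly and independently from $P_{opt}$. Let $p_j(a)$ be the fraction of rows of $P_{opt}$ whose letter in column $j$ differs from $a$. Let $\hat p_j(a)$ be the corresponding fraction of the sample.

**LEMMA 3.** *Let $0<\epsilon\le1/100$, $r\ge\epsilon^{-2}$, and $\lambda=\epsilon r$. For every column $j$, the variable*
$$X_j=(1-18\epsilon)\,p_j(z_j)-\hat p_j(z_j)$$
*satisfies $\mathbf E\,e^{\lambda X_j}\le1$.*

*Proof.* Let $a^*$ minimize $p_j$, and put $p=p_j(a^*)$.

Suppose first that $p\ge1/16$. With $\Delta=\max_a(p_j(a)-\hat p_j(a))$ we have $X_j\le\Delta-9\epsilon/8$. The letter frequencies $1-p_j(a)$ sum to 1, so
$$\mathbf E\Delta\le\Big(\sum_a\operatorname{Var}\hat p_j(a)\Big)^{1/2}\le\Big(\sum_a\frac{1-p_j(a)}r\Big)^{1/2}\le\epsilon.$$
Lemma 2 gives $\mathbf E\,e^{\lambda X_j}\le\exp(\lambda(\epsilon+\epsilon/8-9\epsilon/8))=1$.

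Now suppose that $p<1/16$. Since $1-e^{-\epsilon}\ge\epsilon-\epsilon^2/2$, the event $z_j=a^*$ contributes to the expectation at most
$$e^{\lambda(1-18\epsilon)p}\big(1-p(1-e^{-\epsilon})\big)^r\le e^{-17.5\epsilon^2rp}\le e^{-p}\le1-p/2.$$
If $z_j\ne a^*$, then at least half of the sampled letters differ from $a^*$. This has probability at most $2^rp^{r/2}\le16p\,2^{-r}$. As $X_j\le1$ and $r\ge10^4$, this event contributes at most $16p(e^\epsilon/2)^r\le p/2$. ∎

**LEMMA 4.** *Under the hypotheses of Lemma 3, the expected score of the solution built in Steps 2(b)–(d) is at most*
$$\frac1{1-18\epsilon}\Big(H_{opt}+\frac{lk\ln(n/k)}{\epsilon r}\Big).$$

*Proof.* By convexity,
$$\exp\Big(\frac\lambda k\sum_{j\in Q}X_j\Big)\le\frac1k\sum_{j\in Q}e^{\lambda X_j}\le\frac1k\sum_{j=1}^ne^{\lambda X_j}.$$
By Lemma 3, the right side has expectation at most $n/k$. Jensen's inequality then gives
$$\mathbf E\sum_{j\in Q}X_j\le\frac{k\ln(n/k)}{\lambda}.\tag{3}$$
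The pair $(Q,z)$ is optimal for the sample, so
$$\mathbf E\sum_{j\in Q}\hat p_j(z_j)\le\mathbf E\sum_{j\in Q_{opt}}\hat p_j(z_{opt,j})=\frac{H_{opt}}l.\tag{4}$$
The set $P$ is at least as good for $(Q,z)$ as $P_{opt}$, so the score is at most $l\sum_{j\in Q}p_j(z_j)$. Adding (3) and (4) proves the lemma. ∎

**THEOREM 3.** *If $H\ge H_{opt}$ and $H>0$, then with probability at least $2/3$ Algorithm 1 returns a solution with score at most $(1+\delta)H$. Its running time is $(m/l)^r(mnr/\delta)^{O(1)}$. Such a solution can also be found deterministically in time $m^r(mnr)^{O(1)}$.*

*Proof.* Condition on one sample lying in $P_{opt}$. Its rows are then uniform and independent in $P_{opt}$. By Lemma 4 and the choice of $r$, the expected score is at most
$$\frac{1+\epsilon}{1-18\epsilon}H\le(1+\delta/4)H.$$
By Markov's inequality, the score is at most $(1+\delta)H$ with conditional probability at least $3\delta/8$. Each repetition therefore succeeds with probability at least $(3\delta/8)(l/m)^r$. All repetitions fail with probability at most $e^{-9/8}<1/3$.

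For the deterministic algorithm, try all $m^r$ sequences of rows. ∎

**THEOREM 4.** *Let $H_{opt}>0$ and $0<\delta\le1$. Over any alphabet, the consensus submatrix problem can be $(1+\delta)$-approximated with probability at least $2/3$ in time $(m/l)^{O((1+\kappa)/\delta^2)}(mn/\delta)^{O(1)}$, and deterministically in time $m^{O((1+\kappa)/\delta^2)}n^{O(1)}$. In particular, it has*

(a) *a deterministic PTAS when $\kappa=O(1)$;*

(b) *a randomized PTAS when $\kappa\ln(m/l)=O(\log(mn))$;*

(c) *a randomized scheme with time $2^{O(1/\delta^2)}(mn)^{O(1)}$ when $l=\Omega(m)$ and $(m-l)(n-k)=O(H_{opt})$.*

*Proof.* Put $\delta'=\delta/3$. Apply Theorem 3 with accuracy $\delta'$ to $H_s=kl(1+\delta')^{-s}$ for $s=0,1,\dots$. Stop at the first run whose score exceeds $(1+\delta')H_s$, and return the best solution seen.

Run 0 never fails, and success at $s-1$ implies $H_{opt}\le(1+\delta')^2H_s$. Thus every value tried is at least $H_{opt}/2$, and there are $O(\log(2kl)/\delta)$ runs. Each run has $r=O((1+\kappa)/\delta^2)$, where $\kappa\le mn$ because $H_{opt}\geq1$.

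In the randomized case, repeat each run $O(\log(mn/\delta))$ times. Then, with probability at least $2/3$, no run with $H_s\ge H_{opt}$ fails. The failing run thus has $H_s<H_{opt}$, and its predecessor found a score of at most $(1+\delta')^2H_s\le(1+\delta)H_{opt}$.

Parts (a) and (b) follow at once. Part (c) follows from
$$\kappa\ln(m/l)=\frac{l\ln(m/l)\cdot k\ln(n/k)}{H_{opt}}\le\frac{(m-l)(n-k)}{H_{opt}}.\qquad∎$$

## 4. The bottleneck submatrix problem

Fix an optimal solution $(P_{opt},Q_{opt},z_{opt})$, and suppose that we are given an integer $d\ge\max\{1,d_{opt}\}$. Put
$$\epsilon=\frac1{\lceil10/\delta\rceil},\qquad\sigma=\min\{|\Sigma|,1+1/\epsilon\},\qquad K=k\ln(n/k)+d\ln\sigma,$$
$$d'=(1+2\epsilon)d,\qquad d''=(1+\epsilon)^2d',\qquad r=\Big\lceil\frac{10K}{\epsilon^2d}\Big\rceil,\qquad\mu=\lceil\log_2m\rceil.$$
We will find a solution with score at most $(1+\delta)d$ in time $m^{O(r)}n^{O(1)}$.

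A random sample controls only an average row, so we now choose the sample adaptively. A few rows of $P_{opt}$ give a distribution on vectors under which a good center is not too unlikely. At most $r$ more rows give a fractional solution that is good for all of $P_{opt}$. For large $d$ we round it directly. For small $d$ we either enumerate all column sets or remove some columns before rounding.

**A distribution for the center.** A *profile* $u$ assigns to each column $j$ a probability distribution $u_j$ on $\Sigma$.

**LEMMA 5.** *In time $m^{O(1/\epsilon)}n^{O(1)}$ one can compute a list $\mathcal U$ of $m^{O(1/\epsilon)}$ profiles such that some $u\in\mathcal U$ and $z^*\in\Sigma^n$ satisfy*
$$\operatorname{dist}_i(Q_{opt},z^*)\le d'\quad\text{for all }i\in P_{opt},\tag{5}$$
$$\prod_{j\in Q_{opt}}u_j(z^*_j)\ge\sigma^{-10d},\qquad u_j(z_j^*)\ge\tfrac12\quad\text{for all }j\notin Q_{opt}.\tag{6}$$

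*Proof.* Let $R=\lceil\log_2(1/\epsilon)\rceil$. We build one profile for every choice of rows $i_0,\dots,i_R$ and of a set $I$ of at most $1/\epsilon$ rows. Let $\Sigma_j$ be a set of exactly $\sigma$ letters that includes the letters of the rows $\{i_0\}\cup I$ in column $j$. For $1\le s\le R$, let
$$Z_s=\{j:a_{i_s,j}\ne a_{i_0,j}\}\setminus(Z_1\cup\dots\cup Z_{s-1}).$$
For $j\in Z_s$, the distribution $u_j$ gives mass $1-2^{-s}$ to $a_{i_0,j}$ and divides the remaining mass equally among the other letters of $\Sigma_j$. In all other columns it gives mass 1 to $a_{i_0,j}$.

We now exhibit a good choice. Take any $i_0\in P_{opt}$. Let $z$ agree with $z_{opt}$ on $Q_{opt}$ and with row $i_0$ elsewhere. Call column $j$ *changed* if $z_j\ne a_{i_0,j}$; at most $d$ columns are changed. To *reset* column $j$ is to set $z_j=a_{i_0,j}$.

Start with $I=\emptyset$. A changed column $j$ is *uncovered* if no row of $I$ has the letter $z_j$ there. While some row of $P_{opt}$ agrees with $z$ in more than $\epsilon d$ uncovered columns, add it to $I$. This happens at most $1/\epsilon$ times. Then reset the uncovered columns. The distance of each row of $P_{opt}$ grows by at most $\epsilon d$, and now $z_j\in\Sigma_j$ for all $j$.

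Let $C_0$ be the set of columns that are still changed. For $s=1,\dots,R$, proceed as follows.

- If some row of $P_{opt}$ differs from row $i_0$ in more than half of $C_{s-1}$, take it as $i_s$ and put $C_s=C_{s-1}\setminus Z_s$.
- Otherwise, reset all of $C_{s-1}$ and put $i_s=i_0$ and $C_s=\emptyset$. Each row of $P_{opt}$ loses a mismatch in at least half of these columns, so its distance does not grow.

In both cases $|C_s|\le|C_{s-1}|/2$. Finally, reset $C_R$, which has at most $\epsilon d$ columns, and call the resulting vector $z^*$. It satisfies (5).

Every changed column of $z^*$ lies in some $C_{s-1}\cap Z_s$, so $Z_s$ contains at most $2^{1-s}d$ changed columns. Also $|Z_s\cap Q_{opt}|\le2d$, because $i_0,i_s\in P_{opt}$. Using $-\ln(1-x)\le2x\ln2$ for $0\le x\le1/2$, we get
$$-\sum_{j\in Q_{opt}}\ln u_j(z^*_j)\le\sum_{s\ge1}2^{1-s}d\,(2\ln2+s\ln2+\ln\sigma)=8d\ln2+2d\ln\sigma\le10d\ln\sigma.$$
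Columns outside $Q_{opt}$ are unchanged, which gives the second part of (6). ∎

On any given set of columns, at most $1/\tau$ vectors satisfy $\prod_ju_j(z_j)\ge\tau$. The same bound holds for their prefixes of each length. Depth-first search therefore lists them in time $1/\tau$ times a polynomial.

**Fractional solutions.** Let $J$ be a set of at least $k$ columns. A *fractional solution on $J$* is an array $y_{j,a}\ge0$, for $j\in J$ and $a\in\Sigma$, such that $y_j:=\sum_ay_{j,a}\le1$ and $\sum_jy_j=k$. These are the variables of the linear program in [1]. The *load* of row $i$ is
$$L_i(y)=\sum_{j\in J}p_{i,j}(y),\qquad\text{where}\quad p_{i,j}(y)=\sum_{a\ne a_{i,j}}y_{j,a}.$$

Fix a profile $u$. For a sequence $S$ of rows, let $N_S(j,a)$ count the members of $S$ whose letter in column $j$ is not $a$. Put
$$w^S_{j,a}=\frac k{|J|}\,u_j(a)\,(1+\epsilon)^{-N_S(j,a)},\qquad w^S_j=\sum_aw^S_{j,a}.$$
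Choose $c>0$ with $\sum_{j\in J}\min\{1,cw_j^S\}=k$, and define
$$y^S_{j,a}=c_jw^S_{j,a},\qquad\text{where}\quad c_j=\min\{c,1/w^S_j\}.$$
Then $y^S$ is a fractional solution. It is computed exactly in rational arithmetic: after sorting the $w^S_j$, the equation for $c$ is linear on each of at most $n+1$ intervals.

**LEMMA 6.** *Suppose that $J\supseteq Q_{opt}$, that $z^*$ satisfies (5), and that $\prod_{j\in Q_{opt}}u_j(z_j^*)\ge\sigma^{-10d}$. Then some sequence $S$ of at most $r$ rows satisfies $L_i(y^S)\le d''$ for all $i\in P_{opt}$.*

*Proof.* All sums run over the pairs $(j,a)$ with $j\in J$ and $u_j(a)>0$, and we consider only fractional solutions supported on these pairs. With $0\ln0=0$, define
$$F_S(y)=\sum y_{j,a}\ln\frac{y_{j,a}}{w^S_{j,a}},\qquad \mathrm{KL}(y\|y')=\sum y_{j,a}\ln\frac{y_{j,a}}{y'_{j,a}},\qquad\Psi(S)=F_S(y^S).$$
All fractional solutions have total mass $k$, so $\mathrm{KL}\ge0$. Also $\Psi(\emptyset)=0$, since $y^\emptyset=w^\emptyset$.

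For any fractional solution $y$,
$$F_S(y)=\mathrm{KL}(y\|y^S)+k\ln c+\sum_jy_j\ln(c_j/c).$$
Each $\ln(c_j/c)$ is nonpositive, and it is negative only if $y^S_j=1\ge y_j$. Hence
$$F_S(y)\ge\Psi(S)+\mathrm{KL}(y\|y^S).\tag{7}$$

Let $S'$ be $S$ followed by a row $i$. Put $y'=y^{S'}$ and $\lambda=\ln(1+\epsilon)$. By (7),
$$\Psi(S')=F_S(y')+\lambda L_i(y')\ge\Psi(S)+\mathrm{KL}(y'\|y^S)+\lambda L_i(y').$$
Apply the inequality $x\ln(x/v)\ge x-v$ to each pair $(j,a)$, with $x=y'_{j,a}$. Take $v=y^S_{j,a}$ if $a=a_{i,j}$, and $v=e^{-\lambda}y^S_{j,a}$ otherwise. Summing gives
$$\Psi(S')\ge\Psi(S)+\frac\epsilon{1+\epsilon}L_i(y^S).\tag{8}$$

Start with the empty sequence. While some $i\in P_{opt}$ has $L_i(y^S)>d''$, append it to $S$. By (8), we always have $\Psi(S)\ge|S|\epsilon(1+\epsilon)d'$.

Let $y^*$ be the 0–1 solution given by $(Q_{opt},z^*)$. By (7) and (5),
$$\Psi(S)\le F_S(y^*)\le k\ln(|J|/k)+10d\ln\sigma+|S|\lambda d'\le10K+|S|\epsilon d'.$$
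Thus $|S|\epsilon^2d'\le10K$, and the process stops after at most $r$ steps. ∎

**Rounding.** The next lemma selects exactly $k$ columns and is deterministic.

**LEMMA 7.** *Given a rational fractional solution $y$ on $J$, a nonempty set $P'$ of rows, and a rational $\beta>1$, one can find in polynomial time a set $Q\subseteq J$ of $k$ columns and letters $z_j$ with $y_{j,z_j}>0$, $j\in Q$, such that*
$$\max_{i\in P'}\operatorname{dist}_i(Q,z)\le\frac1{\ln\beta}\Big(\ln m+\max_{i\in P'}\sum_{j\in J}\ln\big(1+(\beta-1)p_{i,j}(y)\big)\Big).\tag{9}$$

*Proof.* Let $\Phi(y)=\sum_{i\in P'}\prod_{j}(1+(\beta-1)p_{i,j}(y))$. This function is affine in the variables of any one column. Column by column, we can therefore move all the mass $y_j$ to a single letter of its support without increasing $\Phi$.

If some $y_j$ is now fractional, then so is another $y_{j'}$, because the total is an integer. Replace the two values by $y_j+x$ and $y_{j'}-x$. Each product in $\Phi$ is a polynomial in $x$ of degree at most two with a nonpositive quadratic coefficient. So $\Phi$ is concave in $x$, and one endpoint of the feasible interval does not increase it. At that endpoint, one more column is integral.

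After at most $n$ such steps we reach a 0–1 solution, for which $\Phi=\sum_{i\in P'}\beta^{\operatorname{dist}_i(Q,z)}$. Taking logarithms gives (9). ∎

**Removing columns before rounding.** Suppose that $d<\mu/\epsilon^2$ and $k>n/2$. Put
$$t=n-k,\qquad\theta=\max\{\epsilon,\ \epsilon^2d/\mu\}<1.$$
Since $k\ln(n/k)\ge kt/n$, we have $t\le2k\ln(n/k)\le2K$. For $z\in\Sigma^n$, let $M_i(z)=\{j:a_{i,j}\ne z_j\}$.

**LEMMA 8.** *In this case, for every $z\in\Sigma^n$ one can compute in time $m^{O(r)}n^{O(1)}$ a family $\mathcal T(z)$ of $m^{O(r)}$ sets of at most $t$ columns, with the following property. If $z^*$ satisfies (5), then some $T\in\mathcal T(z^*)$ is disjoint from $Q_{opt}$ and satisfies*
$$|M_i(z^*)\setminus T|\le d'+\theta d\quad\text{for all }i\in P_{opt}.$$

*Proof.* A *move* from a set $T$ chooses a row $i$ and an integer $h>\theta d$ with $|M_i(z)\setminus T|\le3h/\theta$, and adds $h$ columns of $M_i(z)\setminus T$ to $T$. Let $\mathcal T(z)$ consist of the sets of size at most $t$ that can be reached from $\emptyset$ by moves.

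There are at most $2^t$ sequences of move sizes with sum at most $t$. Each has at most $t/(\theta d)$ moves. Once its row is chosen, a move of size $h$ has at most $(3e/\theta)^h$ options. The number of move sequences is therefore at most
$$(6e/\theta)^t\,m^{t/(\theta d)}\le e^{3t/\theta}m^{t/(\epsilon d)}\le e^{3t\mu/(\epsilon^2d)}m^{t/(\epsilon d)}=m^{O(r)}.$$
Depth-first search enumerates them.

Now let $z=z^*$ and let $T$ be disjoint from $Q_{opt}$. Suppose that some $i\in P_{opt}$ has $|M_i(z^*)\setminus T|>d'+\theta d$. Let $U=M_i(z^*)\setminus(T\cup Q_{opt})$ and $h=|U|$. By (5), $|M_i(z^*)\setminus T|\le d'+h$. It follows that $h>\theta d$ and
$$|M_i(z^*)\setminus T|\le2d+h\le3h/\theta.$$
So adding $U$ is a move. The new set is still disjoint from $Q_{opt}$, and hence has size at most $t$. Repeating this step from $T=\emptyset$ reaches the required set. ∎

We can now state the algorithm.

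> **Algorithm 2 for the bottleneck submatrix problem**
>
> **Input:** $A,l,k$, an integer $d\ge1$, and $0<\delta\le1$.
>
> **Step 1:** For every $u\in\mathcal U$, generate pairs $(Q,z)$ as follows. Skip any choice for which $|P'|<l$.
>
> (a) If $d\ge\mu/\epsilon^2$: for every sequence $S$ of at most $r$ rows, compute $y^S$ from $u$ on $J=[n]$. Apply Lemma 7 with $\beta=1+\epsilon$ and $P'=\{i:L_i(y^S)\le d''\}$.
>
> (b) If $d<\mu/\epsilon^2$ and $k\le n/2$: generate all pairs with $|Q|=k$ and $\prod_{j\in Q}u_j(z_j)\ge\sigma^{-10d}$.
>
> (c) If $d<\mu/\epsilon^2$ and $k>n/2$: take every $z\in\Sigma^n$ with $\prod_ju_j(z_j)\ge\sigma^{-10d}2^{-t}$, every $T\in\mathcal T(z)$, and every sequence $S$ of at most $r$ rows. Compute $y^S$ on $J=[n]\setminus T$ from the profile that gives mass 1 to each $z_j$. Apply Lemma 7 with $\beta=1+\epsilon/\theta$ and
> $$P'=\{i:L_i(y^S)\le d''\text{ and }|M_i(z)\setminus T|\le d'+\theta d\}.$$
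>
> **Step 2:** Complete each pair with its $l$ closest rows and return the best solution. If no pair was generated, return an arbitrary solution.

**THEOREM 5.** *If $d\ge\max\{1,d_{opt}\}$, Algorithm 2 returns a solution with score at most $(1+\delta)d$. For every $d\geq1$ it runs in time $m^{O(r)}n^{O(1)}$.*

*Proof.* Consider the profile $u$ and the vector $z^*$ of Lemma 5. Since $\epsilon\le1/10$, we have $d''\le(1+4.6\epsilon)d$. It suffices to show that some generated pair has $l$ rows at distance at most $(1+10\epsilon)d$.

*Case* (a). By Lemma 6, some $S$ gives $P'\supseteq P_{opt}$. For $i\in P'$, the sum in (9) is at most $\epsilon L_i(y^S)\le\epsilon d''$. Also $\ln m\le\epsilon^2d$ and $\ln\beta\ge\epsilon/(1+\epsilon)$. Every row of $P'$ thus has distance at most
$$(1+\epsilon)(\epsilon d+d'')\le(1+10\epsilon)d.$$

*Case* (b). By (6), the pair $(Q_{opt},z^*)$ is generated, and (5) applies.

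*Case* (c). By (6), the vector $z^*$ is enumerated. Take $T$ from Lemma 8. Then take $S$ from Lemma 6, applied to the profile concentrated on $z^*$. This gives $P'\supseteq P_{opt}$. For $i\in P'$, put $n_i=|M_i(z^*)\setminus T|$.

The rounded solution uses the letters of $z^*$ and avoids $T$. If $\theta=\epsilon$, row $i$ therefore has distance at most $n_i\le d'+\epsilon d$, as required.

Otherwise $\theta=\epsilon^2d/\mu$. Put $\lambda=\ln\beta$. As $\epsilon/\theta\le1$, we have $\epsilon/(2\theta)\le\lambda\le\epsilon/\theta$. Only the $n_i$ columns of $M_i(z^*)\setminus T$ contribute to the sum in (9). For $0\le p\le1$,
$$\ln(1+(\beta-1)p)=\lambda+\ln\big(1-(1-e^{-\lambda})(1-p)\big)\le\lambda-(1-e^{-\lambda})(1-p).$$
That sum is therefore at most
$$(\lambda-1+e^{-\lambda})\,n_i+(1-e^{-\lambda})\,L_i(y^S)\le\lambda d''+\frac{\lambda^2}2\theta d.$$
Here we used $n_i\le d''+\theta d$, $L_i(y^S)\le d''$, and $0\le\lambda-1+e^{-\lambda}\le\lambda^2/2$. By (9), every row of $P'$ has distance at most
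$$d''+\frac{\lambda\theta d}2+\frac\mu\lambda\le d''+\frac{\epsilon d}2+2\epsilon d\le(1+10\epsilon)d.$$

*Running time.* Since $K\ge d\ln2$, we have $r\ge\epsilon^{-2}$. So there are $m^{O(r)}$ profiles and $m^{O(r)}$ sequences $S$. In cases (b) and (c), the inequality $d<\mu/\epsilon^2$ gives $10K\le r\mu$, and hence $e^{10K}=m^{O(r)}$. In case (b), each profile gives at most
$$\binom nk\sigma^{10d}\le e^{3k\ln(n/k)}\sigma^{10d}\le e^{10K}$$
pairs. In case (c), it gives at most $\sigma^{10d}2^t\le e^{10K}$ vectors, each with $m^{O(r)}$ sets $T$. Every choice is processed in time polynomial in $m$, $n$, and $r$. ∎

**THEOREM 6.** *Let $d_{opt}>0$ and $0<\delta\le1$. Over any alphabet, the bottleneck submatrix problem can be $(1+\delta)$-approximated deterministically in time*
$$m^{O((\ln\min\{|\Sigma|,\,2/\delta\}+\kappa)/\delta^2)}\,n^{O(1)}.$$
*In particular, it has a PTAS when $\kappa=O(1)$.*

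*Proof.* Run Algorithm 2 for $d=k,k-1,\dots,1$. Stop at the first run whose score exceeds $(1+\delta)d$, and return the best solution seen. By Theorem 5, the run with $d=d_{opt}$ is reached and succeeds.

If a value $d<k$ is tried, then the run for $d+1$ succeeded, so $d_{opt}\le(1+\delta)(d+1)\le4d$. Every run therefore has $r=O((\ln\sigma+\kappa)/\delta^2)$. Finally, $\ln\sigma=O(\ln\min\{|\Sigma|,2/\delta\})$. ∎

## 5. Conclusion

Both submatrix problems have deterministic approximation schemes over arbitrary alphabets whenever the optimum is positive and $k\ln(n/k)=O(D)$. For the bottleneck problem, Theorem 1 shows that this bound cannot be relaxed by a computable unbounded factor unless FPT = W[1]. For a fixed ratio of at most $1.005$ and $d_{opt}\ge k/1000$, the exponent $O(\log(n/k))$ is also optimal, unless $h$-cliques can be detected in time $f(h)N^{o(h)}$.

For the consensus problem, randomization gives further schemes when few rows are discarded. Our lower bound there depends on the hardness of planted clique and concerns only constant error rates. We have not shown that the linear dependence of the consensus exponent on $k/D$ is necessary, and we have not derandomized the bound with base $m/l$. The constants in all the exponents are large, so the results are theoretical.
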